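# Quantization against Organization: Near-Minimizers of the Kohonen Potential on High-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fort and Pagès measure the quantization of a Kohonen map by its distortion $V_0$, and its organization by a potential $V_\sigma$ whose near-minimizers they postulate to be well organized. We describe these near-minimizers for a $d$-dimensional grid and $d$-dimensional stimuli, when the side of the grid and then $d$ tend to infinity. The stimuli have i.i.d. coordinates with a positive continuous density on $[0,1]$. The neighborhood function is a product, with a fixed symmetric profile of finite variance that is positive at $0$ and $1$, for instance a step or a Gaussian.

If $H_s$ is the entropy of the normalized profile, then $\inf V_\sigma\sim e^{2H_s}\inf V_0$. Our main result is that *every* near-minimizer degenerates into an error-correcting code. An exponentially small fraction of the units wins nearly all the stimuli, the neighbors of the winner collapse onto it, and the distortion is asymptotically at least $e^{2H_s}$ times the optimum. This follows from a dimension-free inequality between $V_0$ and $V_\sigma$ which is sharp up to logarithms.

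## Introduction

A Kohonen S.O.M. is expected to do two things at once:

1. to quantize, so that every stimulus is close to some weight,
2. to organize, so that the weights reproduce the geometry of the unit set.

Fort and Pagès [1] asked how much each aim costs the other. They measured the two by

$$V_0(x):=\sum_{j\in I}\int_{C_j(x)}\|x_j-\omega\|^2\mu(d\omega),\qquad V_\sigma(x):=\sum_{i,j\in I}\sigma(i,j)\int_{C_j(x)}\|x_i-\omega\|^2\mu(d\omega).$$

Here $x=(x_i)_{i\in I}$ lists the weights of the units, the $C_j(x)$ are the Voronoï cells (ties are broken by any fixed rule), $\mu$ is the law of the stimuli and $\sigma$ is the neighborhood function. The *defects* of quantization and of organization are the relative excesses of $V_0(x)$ and $V_\sigma(x)$ over their infima.

The second definition rests on a postulate of [1]: the absolute minimum of $V_\sigma$ and its vicinity are organized states (see also [2], Section 6.1). Fort and Pagès argued that both defects vanish asymptotically for uniform stimuli in dimension 1. They also remarked that in high dimension the organized grid does no better than scalar quantization. Later work studied the point density of the minimizers of $V_\sigma$ [3], and showed that they differ from the equilibria of the algorithm [3, 4]. We take up the high-dimensional question, without assuming that the weights are ordered.

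**Setting.** Throughout, $I:=\{1,\dots,p\}^d$ and $n:=p^d$.

- The law $\mu$ has density $f^{\otimes d}$, where $f$ is positive and continuous on $[0,1]$. We put $h_f:=-\int f\log f$.
- The neighborhood function is $\sigma(i,j):=\prod_{l=1}^d s(i^l-j^l)$. The profile $s$ is a symmetric probability on $\mathbb Z$, with $s(0),s(1)>0$, variance $v<\infty$ and entropy $H_s$.

Normalizing $s$ does not change the minimizers. The uniform profile on $\{-1,0,1\}$ gives the 2-neighbor and 8-neighbor maps of [1]. We set

$$N:=e^{2H_s},\qquad \Delta:=\frac{d\,e^{2h_f}}{2\pi e\,p^2},\qquad \bar V_0:=V_0/\Delta,\qquad \bar V_\sigma:=V_\sigma/\Delta .$$

When $p\to\infty$ and then $d\to\infty$, the infima of $\bar V_0$ and $\bar V_\sigma$ tend to $1$ and $N$ (Theorem 1). The main result, Theorem 2, says that in every dimension, for $0<\varepsilon\le1$ and large $p$,

$$\bar V_\sigma(x)\le Ne^{\varepsilon}\quad\Longrightarrow\quad \bar V_0(x)\ge N\exp\big(-C\varepsilon\log^8(e+1/\varepsilon)\big),$$

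where $C$ depends only on $v$. It also shows that the neighborhoods collapse when $\varepsilon$ is small. So the postulate fails in high dimension, if organization is to preserve the distances of the grid up to a fixed factor. Theorem 3 bounds $\bar V_\sigma$ from below at the other end of the trade-off, where $\bar V_0$ is close to 1.

Following Luttrell [5], we read $V_\sigma$ as the distortion of a quantizer whose index crosses a noisy channel. Theorem 1 is then an adaptation of Shannon's separation theorem [6] and Zador's random quantizers [7] to the nearest-weight rule. It shows that *some* code is nearly optimal, and empty cells have indeed been observed numerically in quantizers designed for noisy channels [8]. What is new, as far as we know, is that nothing else is nearly optimal. The discreteness of the grid is essential here, since a Gaussian source can be sent optimally over a Gaussian channel by a linear map (see [9]).

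## 1 The minimum of the potential

Let $\omega$ have law $\mu$, and let $J=J(\omega)$ be the winning unit. Let $Z$ be independent of $\omega$ with law $s^{\otimes d}$, and let $K:=J+Z$ be a random neighbor of the winner. Then

$$V_0=\mathbb E\|\omega-x_J\|^2,\qquad V_\sigma=\mathbb E\big[\|\omega-x_K\|^2;\,K\in I\big].$$

We write $H$, $h$, $\mathcal I$ and $\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy (see [10]). Gaussian laws maximize entropy, so for every discrete variable $Y$ and every function $y$,

$$\mathbb E\|\omega-y(Y)\|^2\ge\frac d{2\pi e}\,e^{2h(\omega|Y)/d}.\tag{1}$$

**Theorem 1**

(a) *For every $d$, one has $\bar V_0\ge1$ and $\liminf_{p\to\infty}\inf_x\bar V_\sigma(x)\ge N$.*

(b) *Let $\eta>0$ and $\Lambda:=1/\min f$. If $d$ is large enough, and then $p$ is large enough, there are weight vectors $x'$ and $x''$, each with pairwise distinct components, such that*

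$$\bar V_0(x')\le N+\eta,\qquad \bar V_\sigma(x')\le N+\eta,$$

$$\bar V_0(x'')\le1+\eta,\qquad \bar V_\sigma(x'')^{1/2}\le1+\eta+\Lambda e^{-h_f}\sqrt{2\pi e}\,(1+\sqrt v).$$

We first remove the edge effects. Let $r:=\lfloor\sqrt p\rfloor$ and

$$G:=\{J+\{-r,\dots,r\}^d\subset I\}\cap\{\|Z\|_\infty\le r\}.$$

A star marks quantities computed under $\mathbb P_*:=\mathbb P(\cdot\,|\,G)$. Under $\mathbb P_*$ we have $K\in I$, and $\omega$ and $Z$ remain independent. The coordinates of $Z$ are i.i.d., with a finitely supported law $s_*$ of second moment at most $v$.

**Lemma 1** *Fix $d$ and $B$, and let $p\to\infty$. Uniformly over the $x$ with $\bar V_\sigma(x)\le B$, one has $\mathbb P(G)\to1$ and*

$$h_*(\omega|J)=\tfrac d2\log(2\pi e\Delta/d)+\big(\log n-H_*(J)\big)+o(1),\tag{2}$$

$$h_*(\omega|K)=\tfrac d2\log(2\pi eN\Delta/d)+\big(\log n-H_*(K)\big)+o(1).\tag{3}$$

*Proof.* We have $V_0\le V_\sigma/s(0)^d=O(p^{-2})$, so $\mathbb P(\|\omega-x_J\|>t/p)=O(t^{-2})$. Only $o(p^d)$ units lie within distance $r$ of the border of $I$. For fixed $t$, the balls of radius $t/p$ around their weights have total mass $o(1)$. Hence $\mathbb P(G)\to1$.

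As $\log f$ is bounded, $h_*(\omega)\to dh_f$. Also $H_*(Z)\to dH_s$. It remains to use $h_*(\omega|J)=h_*(\omega)-H_*(J)$ and $h_*(\omega|K)=h_*(\omega)+H_*(Z)-H_*(K)$. ∎

*Proof of Theorem 1.* (a) Apply (1), first with $h(\omega|J)\ge dh_f-\log n$, then with (3) and $H_*(K)\le\log n$.

(b) *Step 1: random points.* Cut the cube into $n'$ sets of mass $1/n'$, where $n'=n$ or $n'\sim n/2$. Select each set independently with probability $\varrho$. In each selected set, draw one point from $\mu$ conditioned on that set. Let $R$ be the distance from $\omega$ to the nearest point, with $R:=\sqrt d$ if there is none.

Given $\omega$, the probability that $R>t$ is at most $\exp(-\varrho n'\mu(B(\omega,t)))$. For fixed $d$ and $t\le\sqrt d$, the mass $\mu(B(\omega,t))$ is at least a constant times $t^d$. By dominated convergence,

$$\limsup_{p\to\infty}\,(\varrho n')^{2/d}\,\mathbb ER^2\le\Gamma(1+2/d)\,b_d^{-2/d}\Big(\int f^{1-2/d}\Big)^d,$$

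where $b_d$ is the volume of the unit ball. The right side is equivalent to $de^{2h_f}/(2\pi e)$ as $d\to\infty$. Therefore

$$\limsup_{p\to\infty}\mathbb ER^2/\Delta\le(1+o_d(1))\,\varrho^{-2/d}.\tag{4}$$

*Step 2: the vector $x''$.* Let $F$ apply the quantile function of $f$ to each coordinate. This map is $\Lambda$-Lipschitz and sends the uniform law to $\mu$. Apply Step 1, with $\varrho=1$, to the sets $F\big((j-[0,1]^d)/p\big)$, $j\in I$, and call the points $x_j''$. Some outcome has $\bar V_0\le1+\eta$. Since $\|x''_i-x''_j\|\le\Lambda(\|i-j\|+\sqrt d)/p$, Minkowski's inequality gives the bound on $\bar V_\sigma$.

*Step 3: a random code.* Let $I':=\{j\in I: j^1\text{ even}\}$, $p':=2\lfloor p/2\rfloor$ and $\mathbf e:=(1,0,\dots,0)$. Fix $\alpha>0$. Apply Step 1, with $\varrho:=e^{-d(H_s+2\alpha)}$, to the images under $F$ of the boxes

$$\Big[\frac{j^1-2}{p'},\frac{j^1}{p'}\Big]\times\prod_{l\ge2}\Big[\frac{j^l-1}p,\frac{j^l}p\Big],\qquad j\in I'.$$

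Write $y_j$ for the point attached to a selected $j$. If nothing is selected, use any fixed distinct weights in the cube; this event has probability $o(p^{-2})$. Put

$$T:=\{0\}\cup\{z: s^{\otimes d}(z)\ge e^{-d(H_s+\alpha)},\ \|z\|^2\le(v+1)d\},\qquad T':=T\cup(T-\mathbf e).$$

Then $\varrho|T'|\le4e^{-\alpha d}$. List $\mathbb Z^d$ in the following order: $0$, then $-\mathbf e$, then the rest of $T'$, then the remaining points by non-decreasing norm. For $k\in I$, let $c(k)$ be the selected $j$ for which $k-j$ comes first. Every selected $j$ satisfies $c(j)=c(j-\mathbf e)=j$.

For each selected $j$, put $x_j:=y_j+\delta\mathbf e$ and $x_{j-\mathbf e}:=y_j-\delta\mathbf e$. Place the other units of $c^{-1}(j)$ at distinct points strictly between these two. For almost every $\omega$, once $\delta$ is small, the winner is one of the two end units $j$, $j-\mathbf e$ of the nearest $y_j$. With $J$ this limiting winner, $V_0$ and $V_\sigma$ converge as $\delta\to0$ to the averages over $(\omega,Z)$ of $R^2$ and of $\|\omega-y_{c(K)}\|^2\mathbf 1_{K\in I}$.

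*Step 4: decoding errors.* Condition on $\omega$, on $Z$, and on the index $j$ and position $y_j$ of the nearest point. Each other site is then selected with probability at most $\varrho$. If $Z\in T$, the event $c(K)\ne j$ requires another selected site in $K-T'$, so it has probability at most $4e^{-\alpha d}$. In all cases

$$\|K-c(K)\|\le1+\max\big(\|Z\|,\sqrt{(v+1)d}\big).$$

Hence, for a constant $C'$ depending on $f$ and $v$,

$$\mathbb E\big[\|y_{c(K)}-y_j\|^2;K\in I\big]\le\frac{C'}{p^2}\,\mathbb E\big[(d+\|Z\|^2)(\mathbf 1_{Z\notin T}+4e^{-\alpha d})\big]=o_d(1)\,\Delta .$$

The last equality follows from the law of large numbers in $L^1$.

With (4), the expectations of the limiting $\bar V_0$ and $\bar V_\sigma$ are both at most $Ne^{4\alpha}+o_d(1)$ for large $p$. By (a), every outcome has $\bar V_\sigma\ge N-o(1)$. For small $\alpha$, Markov's inequality then shows that $\bar V_\sigma<N+\eta$ with probability close to 1. One such outcome also has $\bar V_0<N+\eta$. Taking $\delta$ small gives $x'$. ∎

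## 2 The defect of quantization of the near-minimizers

The vector $x'$ wastes nearly all its units. We now show that this cannot be avoided. In this section, $C$ denotes constants that depend only on $v$.

**Theorem 2** *There is a constant $C$ with the following property. Let $d\ge1$, $0<\varepsilon\le1$ and $\psi:=C\varepsilon\log^8(e+1/\varepsilon)$. If $p$ is large enough, every $x$ with $\bar V_\sigma(x)\le Ne^\varepsilon$ satisfies*

(a) $\bar V_0(x)\ge Ne^{-\psi}$,

(b) $\displaystyle\sum_{i,j\in I}\sigma(i,j)\,\mu(C_j(x))\,\|x_i-x_j\|^2\le\psi\,V_\sigma(x)$,

(c) $H(J|K)\le\psi d$.

Claim (c) is the sense in which the winners form an error-correcting code: a random neighbor identifies the winner, up to a small entropy per coordinate.

**Corollary 1** *Let $0<\eta<H_s$. There is a $\delta>0$ such that, if $d$ is large enough and then $p$ is large enough, every $x$ with $V_\sigma(x)\le(1+\delta)\inf V_\sigma$ has the following properties.*

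(a) $V_0(x)\ge(e^{2H_s}-\eta)\inf V_0$.

(b) *The sum in Theorem 2(b) is at most $\eta V_\sigma(x)$.*

(c) *Some set $S$ of at most $ne^{-d(H_s-\eta)}$ units satisfies $\mathbb P(J\in S)\ge1-\eta$ and $\mathbb P(K\in S)\le\eta$.*

So a few units do almost all the winning, and their neighbors are mostly silent.

### 2.1 An entropy inequality

By (1) and (3), near-minimality makes $\omega$ almost Gaussian given $K$. The next statement is the core of the paper. It is not asymptotic and does not use the nearest-weight rule.

**Proposition 1** *Let $\omega$ be a bounded random vector of $\mathbb R^d$ with a bounded density. Let $J=J(\omega)$ take finitely many values in $\mathbb Z^d$. Let $Z$ be independent of $\omega$, with i.i.d. integer coordinates of finite support and second moment at most $v$. Put $K:=J+Z$ and $D:=\frac1d\mathbb E\|\omega-x_K\|^2$, where the $x_k\in\mathbb R^d$ are arbitrary. If $\varepsilon>0$ and*

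$$h(\omega|K)\ge\tfrac d2\log(2\pi eD)-\varepsilon d,\tag{5}$$

*then $H(J|K)\le Cd\,\varepsilon\,\ell^8$, where $\ell:=\log(e+1/\varepsilon)$.*

The proof has two parts. If $\omega$ is moved while its joint law with $K$ is kept, the entropy of the change in $J$ is controlled by the *square* of the displacement (Lemma 4). A path cut into many short steps therefore hardly changes $J$. On the other hand, there is such a path, of length of order $\sqrt{D\,H(J|K)}$, along which most of the information that $J$ adds to $K$ is forgotten.

We keep the notation of the proposition until the end of its proof.

**Lemma 2** *Let $W$ be any random variable with finitely many values, and let $y:=\mathbb E[\omega|K,W]$. Then*

$$\mathbb E\|\omega-y\|^2\ge dD\,e^{-2\varepsilon-2H(W|K)/d},\qquad \mathbb E\|x_K-y\|^2\le2D\big(\varepsilon d+H(W|K)\big).$$

*Proof.* The first bound follows from (1), (5) and $h(\omega|K,W)\ge h(\omega|K)-H(W|K)$. The two left sides add up to $dD$, and $1-e^{-t}\le t$ gives the second bound. ∎

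Let $\varphi(t):=t\log(e+1/t)$. This function is concave and increasing, with $\varphi(t)\ge t$. Moreover $\varphi(t)\le\ell t$ for $t\ge\varepsilon$.

Let $s_a$ be the law of $a+Z^1$. Testing on a half-line shows that

$$\|s_a-s_b\|_{TV}\ge\max_z\mathbb P(Z^1=z)\ge\theta\qquad(a\ne b\text{ in }\mathbb Z),\tag{6}$$

where $\theta>0$ depends only on $v$, by Chebyshev's inequality.

**Lemma 3**

(a) *If $Y\in\mathbb Z^d$ satisfies $\mathbb E(Y^l)^2\le8v+2$ for each $l$, and $\sum_l\mathbb P(Y^l\ne0)\le td$, then $H(Y)\le Cd\,\varphi(t)$.*

(b) *If $X\in\mathbb Z^d$ takes finitely many values, $(X,U)$ is independent of $Z$, and $\mathcal I(X;X+Z|U)\le td$, then $H(X|U)\le Cd\,\varphi(t)$.*

*Proof.* (a) An integer variable of second moment $m$ has entropy at most $\frac12\log(2\pi e(m+\frac1{12}))$. With $q:=\mathbb P(Y^l\ne0)$, this gives

$$H(Y^l)\le q\log\frac eq+\frac q2\log\Big(2\pi e\Big(\frac{8v+2}q+\frac1{12}\Big)\Big)\le C\varphi(q).$$

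Sum over $l$ and use concavity.

(b) First take $d=1$ and no $U$, and let $\bar s$ be the law of $X+Z$. Pinsker's inequality gives $2\mathbb E\|s_X-\bar s\|_{TV}^2\le t$. By (6), at most one integer $a$ has $\|s_a-\bar s\|_{TV}<\theta/2$. So $\mathbb P(X\ne a)\le2t/\theta^2$ for some $a$. Now $X$ is a function of $X+Z$ and $Y:=(2Z+1)\mathbf 1_{X\ne a}$. By (a), $H(X)\le t+H(Y)\le C\varphi(t)$.

The general case follows by the tensorization argument of Wyner and Ziv [11]. Put $t_l:=\mathcal I(X^l;X^l+Z^l\,|\,U,X^{<l})$. Since

$$H(X+Z|U)\ge\sum_lH(X^l+Z^l\,|\,U,X^{<l},Z^{<l})=\sum_lH(X^l+Z^l\,|\,U,X^{<l}),$$

we have $\sum_lt_l\le td$. By the one-dimensional case and concavity,

$$H(X|U)=\sum_lH(X^l|U,X^{<l})\le C\sum_l\varphi(t_l)\le Cd\,\varphi(t).\qquad∎$$

The next lemma conditions on a perturbed copy of the stimulus. This device goes back, in another form, to converse bounds for source-channel coding (see [12, 13]).

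**Lemma 4** *Suppose that $(K,\omega_1)$ and $(K,\omega_2)$ both have the law of $(K,\omega)$. Put $J_i:=J(\omega_i)$ and $\tau:=\varepsilon+\mathbb E\|\omega_1-\omega_2\|^2/(dD)$. Then*

$$H(J_2-J_1)\le Cd\,\ell^4\tau .$$

*Proof.* Swapping $\omega_1$ and $\omega_2$ according to an independent fair coin preserves the hypotheses and $\tau$, and cannot decrease $H(J_2-J_1)$. So we may assume that the law of $(K,\omega_1,\omega_2)$ is symmetric in $\omega_1,\omega_2$. Put

$$W:=J_2-J_1,\qquad w:=H(W)/d,\qquad u:=\sqrt{\tau(\tau+w)}\ \ge\varepsilon .$$

*Step 1: fresh neighbors of the two winners have close weights.* Let $\tilde Z$ be a copy of $Z$ independent of everything else, and let $K_i:=J_i+\tilde Z$. Each pair $(K_i,\omega_i)$ has the law of $(K,\omega)$. The pairs $(K_1,W)$ and $(K_2,W)$ generate the same $\sigma$-field $\mathcal G$. Lemma 2 compares $x_{K_i}$ with $\mathbb E[\omega_i|\mathcal G]$, so in $L^2$ norm

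$$\|x_{K_1}-x_{K_2}\|_{L^2}\le\|\omega_1-\omega_2\|_{L^2}+2\sqrt{2dD(\varepsilon+w)}\le4\sqrt{dD(\tau+w)}.$$

*Step 2: $\omega_2$ almost determines $J_1$.* Take expectations in the identity

$$\|\omega_2-x_{K_1}\|^2+\|\omega_1-x_{K_2}\|^2=\|\omega_1-x_{K_1}\|^2+\|\omega_2-x_{K_2}\|^2+2\langle\omega_1-\omega_2,x_{K_1}-x_{K_2}\rangle .$$

By symmetry and Step 1, $\mathbb E\|\omega_2-x_{K_1}\|^2\le dD(1+4u)$. Since $h(\omega_1)=h(\omega_2)$, inequalities (1) and (5) yield

$$\mathcal I(J_1;K_1|\omega_2)=H(K_1|\omega_2)-H(K_1|\omega_1)=h(\omega_2|K_1)-h(\omega_1|K_1)\le d(2u+\varepsilon)\le3du .$$

Lemma 3(b) now gives $H(J_1|\omega_2)\le Cd\,\ell u$.

*Step 3: the two winners differ in few coordinates.* Here we use the common neighbor $K$. We have $H(K|J_2)=H(K|\omega_2)$ and $H(K|J_1,J_2)\ge H(K|J_1,\omega_2)$. Hence

$$\mathcal I(J_1;K|J_2)\le\mathcal I(J_1;K|\omega_2)\le H(J_1|\omega_2)\le Cd\,\ell u .$$

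Let $\rho^l$ be the law of $K^l$ given $(J_1,J_2)$. The law of $K$ given $J_2$ is the product of the $s_{J_2^l}$, and relative entropy with respect to a product law is superadditive. Using Pinsker's inequality, then symmetry, then (6), we get

$$\mathcal I(J_1;K|J_2)\ge2\sum_l\mathbb E\|\rho^l-s_{J_2^l}\|_{TV}^2=\sum_l\sum_{i=1,2}\mathbb E\|\rho^l-s_{J_i^l}\|_{TV}^2\ge\frac{\theta^2}2\sum_l\mathbb P(W^l\ne0).$$

*Step 4: closing the estimate.* As $W=(K-J_1)-(K-J_2)$, we have $\mathbb E(W^l)^2\le4v$. Step 3 and Lemma 3(a) give $w\le C\ell^2u$. Thus $w^2\le C\ell^4\tau(\tau+w)$, and so $w\le C\ell^4\tau$. ∎

To build the path we need three known facts. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and $\mathcal W$ the quadratic Wasserstein distance. Let $\nu P_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,g$, where $X\sim\nu$ and $g\sim\gamma$ are independent. If $\mathrm{KL}(\nu\|\gamma)<\infty$, then

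$$\mathcal W(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma),\tag{7}$$

$$\mathrm{KL}(\nu P_t\|\gamma)\le e^{-2t}\,\mathrm{KL}(\nu\|\gamma),\tag{8}$$

$$\mathcal W(\nu,\nu P_t)^2\le t\,\big(\mathrm{KL}(\nu\|\gamma)-\mathrm{KL}(\nu P_t\|\gamma)\big).\tag{9}$$

Inequality (7) is Talagrand's [14], and (8) is the integrated Gaussian logarithmic Sobolev inequality. Inequality (9) follows by Cauchy–Schwarz from the fact that the squared Wasserstein speed of $\nu P_t$ is at most its rate of entropy dissipation (see [15, 16]). Talagrand's inequality was used for coding converses by Polyanskiy and Wu [17]. The cutting into short steps is inspired by the subadditivity argument of Kindler and O'Donnell [18].

*Proof of Proposition 1.* Put $\chi:=H(J|K)/d$. By (5), the law of $(\omega-x_K)/\sqrt D$ given $K$ has mean relative entropy at most $\varepsilon d$ with respect to $\gamma$. By (7), we can construct $g_0\sim\gamma$, independent of $K$, such that

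$$\mathbb E\big\|(\omega-x_K)/\sqrt D-g_0\big\|^2\le2\varepsilon d .\tag{10}$$

Let $\nu_{k,j}$ be the law of $g_0$ given $(K,J)=(k,j)$, and let $\Phi(t):=\mathbb E\,\mathrm{KL}(\nu_{K,J}P_t\|\gamma)$. Then $\Phi(0)=\mathcal I(J;g_0|K)\le\chi d$.

Fix an integer $M\ge1$. Given $(K,J)$, construct $g_1,\dots,g_M$ successively, so that $g_a$ has law $\nu_{K,J}P_{a/M}$ and is optimally coupled with $g_{a-1}$. By (9),

$$\sum_{a=1}^M\mathbb E\|g_a-g_{a-1}\|^2\le\chi d/M .\tag{11}$$

For every $k$ and $t$,

$$\sum_j\mathbb P(J=j|K=k)\,\nu_{k,j}P_t=\gamma P_t=\gamma .$$

So each $g_a$ is standard Gaussian and independent of $K$. In particular, by (8),

$$\mathcal I(J;g_M|K)=\Phi(1)\le e^{-2}\chi d .\tag{12}$$

Put $\omega_0:=\omega$. For $a\ge1$, draw $\omega_a$ with fresh randomness from the conditional law of $\omega$ given $(K,g_0)$, evaluated at $(K,g_a)$. Each triple $(K,g_a,\omega_a)$ has the law of $(K,g_0,\omega)$. Lemma 4 therefore applies to each pair $(\omega_{a-1},\omega_a)$. By (10), the corresponding value of $\tau$ is at most $13\varepsilon+\frac3d\mathbb E\|g_a-g_{a-1}\|^2$.

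Write $J_a:=J(\omega_a)$, and let $C_1\ge1$ be the constant of Lemma 4. By (11),

$$H(J|K,J_M)\le\sum_{a=1}^MH(J_a-J_{a-1})\le C_1d\,\ell^4\Big(13M\varepsilon+\frac{3\chi}M\Big).$$

By (12) and data processing, the left side is at least $(1-e^{-2})\chi d$. Choose $M:=\lceil6C_1\ell^4\rceil$. Then $(\frac12-e^{-2})\chi\le13C_1\ell^4M\varepsilon$, so $\chi\le C\ell^8\varepsilon$. ∎

### 2.2 Back to the Kohonen potential

*Proof of Theorem 2.* Let $dD:=\mathbb E_*\|\omega-x_K\|^2$. By (1) and Lemma 1,

$$(1-o(1))\,N\Delta\le dD\le V_\sigma/\mathbb P(G)\le(1+o(1))\,Ne^\varepsilon\Delta .\tag{13}$$

Together with (3), this shows that (5) holds under $\mathbb P_*$ for large $p$. Hence $\chi:=H_*(J|K)/d\le C\varepsilon\ell^8$. Let $y:=\mathbb E_*[\omega|J]=\mathbb E_*[\omega|K,J]$.

(a) Lemma 2, with $W=J$, gives

$$V_0/\mathbb P(G)\ge\mathbb E_*\|\omega-y\|^2\ge dD\,e^{-2\varepsilon-2\chi}.$$

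Conclude with (13).

(b) The sum equals $\mathbb E[\|x_K-x_J\|^2;K\in I]$. Since $\|\omega-x_J\|\le\|\omega-x_K\|$, Pythagoras' theorem and Lemma 2 give

$$\mathbb E_*\|x_J-y\|^2\le\mathbb E_*\|x_K-y\|^2\le2dD(\varepsilon+\chi).$$

So the event $G$ contributes at most $8(\varepsilon+\chi)V_\sigma$. Outside $G$, use $\|x_K-x_J\|\le2\|\omega-x_K\|$. That part contributes at most $4(V_\sigma-\mathbb P(G)dD)$, which by (13) is at most $5\varepsilon V_\sigma$ for large $p$.

(c) Put $Y^l:=(2Z^l+1)\mathbf 1_{G^c}$. Lemma 3(a) gives $H(Y)=o(1)$. The vector $Y$ vanishes exactly on $G$, and $(K,Y)$ determines $J$ outside $G$. Hence $H(J|K)\le\chi d+o(1)$. ∎

*Proof of Corollary 1.* Take $\varepsilon$ small and $1+\delta:=e^{\varepsilon/2}$. By Theorem 1, for large $d$ and then large $p$, Theorem 2 applies to $x$ and $\inf\bar V_0$ is close to 1. This proves (a) and (b).

For (c), let $S:=\{j:\mu(C_j(x))\ge e^{d(H_s-\eta)}/n\}$, which has the required size. In terms of mass functions,

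$$P_J(J)=\frac{P_K(K)\,P_{J|K}(J|K)}{P_Z(Z)} .$$

So $J\in S$ unless one of the following events occurs.

- $P_K(K)<e^{-\eta d/3}/n$. This has probability at most $e^{-\eta d/3}+\mathbb P(G^c)$.
- $P_{J|K}(J|K)<e^{-\eta d/3}$. This has probability at most $3\psi/\eta$, by Theorem 2(c) and Markov's inequality.
- $P_Z(Z)>e^{-d(H_s-\eta/3)}$. This has probability $o_d(1)$, by the law of large numbers.

Finally, (1), (3) and (13) give $H_*(K)\ge\log n-\varepsilon d$, while

$$H_*(K)\le\log2+\log n-d(H_s-\eta)\,\mathbb P_*(K\in S).$$

Thus $\mathbb P(K\in S)\le\eta$ if $\varepsilon$ is small and $d$, $p$ are large. ∎

**Failure of the postulate.** Call $x$ *$\kappa$-faithful* if $\|x_i-x_j\|\ge\kappa\|i-j\|/p$ for all $i,j$. For such an $x$ with $\bar V_\sigma(x)$ bounded, the sum in Theorem 2(b) is at least $(1-o(1))\kappa^2vd/p^2$. This is a positive multiple of $\Delta$ that does not depend on $d$.

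Hence there is an $\varepsilon_0=\varepsilon_0(\kappa,s,f)>0$ such that $\bar V_\sigma(x)>Ne^{\varepsilon_0}$ for every $\kappa$-faithful $x$, in every dimension, once $p$ is large. By Theorem 1, in high dimension all these states miss the infimum by a fixed factor.

**Sharpness.** Take the product of $x''$ on about $td$ coordinates and of $x'$ on the others, where $0<t<1$. On products, $V_0$ is additive and $V_\sigma$ is subadditive. As $p\to\infty$ and then $d\to\infty$, we obtain states with

$$\bar V_0\le N-t(N-1)+o(1),\qquad \bar V_\sigma\le N+C''t+o(1),$$

where $C''$ depends on $s$ and $f$. So the constant $N$ in Theorem 2(a) is the best possible, and $\psi$ cannot be replaced there by a function that is $o(\varepsilon)$.

## 3 On the defect of organization of the best quantizers

The infimum of $V_\sigma$ is governed by the entropy of the profile. If the weights must quantize almost perfectly, its variance becomes a lower bound, however the weights are attached to the units.

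**Theorem 3** *For every $\eta>0$ there is an $\varepsilon>0$ such that, for every $d$ and all large $p$,*

$$\bar V_0(x)\le e^\varepsilon\quad\Longrightarrow\quad\bar V_\sigma(x)\ge1+2\pi e\,v-\eta .$$

*Proof.* The local limit theorem and Fatou's lemma give $\liminf_t e^{2H(s^{*2t})}/(2t)\ge2\pi ev$, where $s^{*2t}$ is the convolution power. Fix $t$ such that

$$\big(e^{2H(s^{*2t})}-4\big)/(2t)\ge2\pi ev-\eta/2 .\tag{14}$$

We may assume that $\varepsilon\le1$ and $\bar V_\sigma(x)\le1+2\pi ev$. We work under $\mathbb P_*$ and drop the stars, except on $s_*$. Put

$$y_j:=\mathbb E[\omega|J=j],\qquad A:=\mathbb E\|\omega-y_J\|^2,\qquad B:=\mathbb E\|y_J-x_K\|^2 .$$

Then $V_\sigma\ge(1-o(1))(A+B)$. By (1) and (2), we have $1-o(1)\le A/\Delta\le e^\varepsilon+o(1)$, and $H(J)\ge\log n-\varepsilon d$ for large $p$. Consequently

$$H(J|K)=H(J)+H(Z)-H(K)\ge H(Z)-\varepsilon d .\tag{15}$$

*A random walk on the winners.* Start from $J_0:=J$. Put $K_a:=J_{a-1}+Z_a$, where $Z_a$ is a fresh copy of $Z$, and draw $J_a$ from the law of $J$ given $K=K_a$. The chain $(J_a)$ is stationary and reversible. As $J_0$ and $J_1$ are i.i.d. given $K_1$, we have $\mathbb E\|y_{J_1}-y_{J_0}\|^2\le2B$.

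The spectral theorem and $1-\lambda^t\le t(1-\lambda)$ then give $\mathbb E\|y_{J_t}-y_{J_0}\|^2\le2tB$. This is the Markov type inequality of Ball [19].

Draw $\omega_t$ from the law of $\omega$ given $J=J_t$. Then $h(\omega_t|J_0)=H(J_t|J_0)+h(\omega|J)$. By (1) and (2),

$$A+2tB\ge\mathbb E\|\omega_t-y_{J_0}\|^2\ge(1-o(1))\,\Delta\,e^{2H(J_t|J_0)/d}.\tag{16}$$

*The entropy of the walk.* Let $Z_a':=K_a-J_a$, $\Xi:=(Z_a,Z_a')_{a\le t}$ and $\Sigma:=J_t-J_0=\sum_a(Z_a-Z'_a)$. Every scalar entry of $\Xi$ has law $s_*$. By (15),

$$H(\Xi|J_0)=t\big(H(Z)+H(J|K)\big)\ge2tdH(s_*)-t\varepsilon d .$$

Let $\Xi^l$ collect the $2t$ entries of coordinate $l$. The last bound has two consequences:

$$\sum_l\mathrm{KL}\big(\mathrm{law}(\Xi^l)\,\|\,s_*^{\otimes2t}\big)=\sum_l\big(2tH(s_*)-H(\Xi^l)\big)\le t\varepsilon d,$$

$$H(J_t|J_0)\ge H(\Xi|J_0)-\sum_lH(\Xi^l|\Sigma^l)\ge\sum_lH(\Sigma^l)-t\varepsilon d .$$

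By the first one and Pinsker's inequality, the law of $\Sigma^l$ is within $\varepsilon^{1/4}+o(1)$ of $s^{*2t}$ in total variation, for all but $t\sqrt\varepsilon\,d$ values of $l$. Entropy is non-negative and lower semicontinuous. So we can choose $\varepsilon$, independently of $d$, such that for large $p$

$$e^{2H(J_t|J_0)/d}\ge e^{2H(s^{*2t})}-1 .$$

Then (16) and (14) give $B/\Delta\ge2\pi ev-\eta/2$. Adding $A/\Delta\ge1-o(1)$ completes the proof. ∎

For uniform stimuli, the bound on $\bar V_\sigma(x'')$ in Theorem 1 is equivalent to $2\pi ev$ as $v\to\infty$. So Theorem 3 is asymptotically sharp for wide neighborhoods in that case.

Finally we return to the setting of [1], with uniform stimuli and $3^d-1$ neighbors. Then $N=9$ and $v=2/3$. The regular product grid has $\bar V_0=\pi e/6$ and $\bar V_\sigma\to2\pi e(v+\frac1{12})$. Letting $p\to\infty$ and then $d\to\infty$, we get the following values.

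| State | $\bar V_0$ | $\bar V_\sigma$ | Quantization defect | Organization defect |
|---|---|---|---|---|
| optimal quantizer, any labelling | $1$ | $\ge12.38$ | $0$ | $\ge0.37$ |
| regular product grid | $\approx1.42$ | $\approx12.81$ | $\approx0.42$ | $\approx0.42$ |
| asymptotic minimizers of $V_\sigma$ | $\ge9$ | $9$ | $\ge8$ | $0$ |

In this limit, the states that $V_\sigma$ ranks best quantize more than six times worse than the scalar grid.

## 4 Conclusion

For product neighborhoods and i.i.d. coordinates, on fine grids of high dimension, the two defects of Fort and Pagès cannot vanish together. Minimizing $V_\sigma$ multiplies the optimal distortion by at least $e^{2H_s}$ and replaces the map by a code, even when the neighborhood is Gaussian.

These results concern the potential, not the equilibria reached by the algorithm. They refute the postulate for metric notions of organization and do not address purely ordinal ones. They also leave open the planar 8-neighbor case and the exact power of the logarithm in Theorem 2.
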